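# Cluster Robust Inference of Every Order with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust $t$-tests when the number of regressors may be proportional to the sample size. For $G$ independent and heterogeneous clusters and any prescribed $m$, we construct a critical value, polynomial in the studentized OLS residuals, with size error $O(G^{-m})$. We assume bounded cluster sizes, roughly balanced OLS weights, a stable unbiased variance estimator, and errors with bounded moments and a continuous component. The only further requirement is that the off-diagonal blocks of the hat matrix be sufficiently small. Leverage itself may be large: with Gaussian regressors and clusters of size one, the ratio of regressors to observations may have any limit in $(0,1)$. Under somewhat stronger design conditions, the first correction is given by a four-term formula. The requirement on the hat matrix is sharp. For every positive bound on its off-diagonal blocks, there are designs in which tests asymptotically equivalent to the $t$-test cannot be accurate beyond a finite order.

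**Keywords:** Cluster robust inference, Many regressors, Asymptotic refinement, Stein's method

**JEL Classification:** C12, C21

## 1 Introduction

Applied regressions often combine clustered errors with a long list of controls. Each feature strains the normal approximation to the $t$-statistic, and each has its own theory. With a fixed number of regressors, Gafarov and Ura (2026) condition on the design, estimate the second Edgeworth term, and obtain a two-sided test with size error $o(G^{-1})$ for $G$ heterogeneous clusters. When the number of regressors $k$ is a fixed fraction of the sample size $N$, even the usual standard error is inconsistent. Corrected standard errors restore validity (Cattaneo, Jansson and Newey, 2018; D'Adamo, 2019; Kline, Saggio and Sølvsten, 2020; Jochmans, 2022), but these are first-order results.

This paper asks how far refinement can be taken in the second regime. There are two obstacles. The residuals do not converge to the errors, so sample moments of the scores estimate the wrong quantities. Moreover, each cluster has its own distribution and is observed once, so products of moments of one cluster cannot be estimated at all.

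We show that the answer is governed by the *cross-leverage* $\chi$, the largest norm of an off-diagonal cluster block of the hat matrix. Suppose that cluster sizes are bounded, the OLS weights are roughly balanced, the unbiased variance estimator is stable, and the errors have bounded moments and a continuous component. If $\chi$ is below a constant that depends on $m$, Theorem 1 gives a non-randomized critical value with size error $O(G^{-m})$. Every order is therefore attainable when $\chi\to0$, which can happen with $k/N$ close to one (Theorem 3). Theorem 2 gives the first correction explicitly, under stronger balance and a polynomial rate for $\chi$. In the other direction, Theorem 4 shows that any fixed positive bound on $\chi$ admits designs in which tests asymptotically equivalent to the $t$-test have a finite maximal order. In one explicit design, at every significance level but one, none of these tests improves on the $G^{-1}$ rate of the normal critical value.

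Refinements of arbitrary order are classical for smooth functions of i.i.d. means in fixed dimension. They are obtained by repeated Edgeworth correction (Hall, 1983; Withers, 1983; Abramovitch and Singh, 1985) or by bootstrap iteration (Hall and Martin, 1988). We borrow the idea of repeated correction, but our statistic is not a function of finitely many means. The clustered expansions of Djogbenou, MacKinnon and Nielsen (2019), like those of Gafarov and Ura, keep $k$ fixed. Mammen (1993) studies the bootstrap with growing $k$, and El Karoui and Purdom (2018) show that the residual and pairs bootstraps can fail when $k/N$ has a positive limit. We know of no published third- or higher-order refinement with $k$ proportional to $N$ and unrestricted heteroskedasticity.

Our construction needs unbiased residual-based estimators of moments of high degree. For variances, these go back to Hartley, Rao and Kiefer (1969). Dobriban, Su, Yang and Zhang (2024) study that estimator in high dimensions and propose a degrees-of-freedom adjustment, and Chen (2026) studies the underlying identification problem. Pukelsheim (1980) and McCullagh and Pregibon (1987) use tensor powers of the residual maker to estimate the third and fourth cumulants of identically distributed errors. Anatolyev and Sølvsten (2023) estimate products of two variances. Lemma 1 treats every degree under heterogeneity, with a bound that does not depend on the dimension.

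The expansions use Stein's (1972) method, iterated in the manner of Barbour (1986). The mean-zero identities behind them also underlie exact tests for a mean (Hoeffding, 1977; Zhu and Duchi, 2026; Orabona, 2027). We pass from smooth functions to probabilities by the splitting and integration by parts technique of Bally and Caramellino (2016).

Section 2 contains the setup and the positive results. Section 3 presents the designs that limit refinement, and Section 4 concludes. Proofs are in the appendix.

## 2 Correcting the Critical Value with Many Regressors

### 2.1 The Setup

Let $Y=X\beta+u$, where $X$ is a fixed $N\times k$ matrix of rank $k$. The rows are divided into $G$ clusters of sizes $N_1,\dots,N_G$, and subscripts $g,h$ select cluster blocks. Everything may depend on $G$. We test $H_0:\lambda'\beta=c_0$, with $\lambda\ne0$, against the two-sided alternative at level $\alpha\in(0,1)$. Put $z=\Phi^{-1}(1-\alpha/2)$ and
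$$
M=I-X(X'X)^{-1}X',\qquad \hat u=MY,\qquad a=X(X'X)^{-1}\lambda .
$$
We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or array, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Rescale the hypothesis so that $\|a\|=1$. The OLS estimator satisfies
$$
\lambda'\hat\beta-\lambda'\beta=\omega=\sum_g\omega_g,\qquad \omega_g=a_g'u_g,\qquad \sigma^2=E\omega^2 .
$$

For a block-diagonal matrix $W$, not necessarily symmetric, let $\mathcal K(W)$ be the block-diagonal part of $MWM$. Define
$$
S=M\,\mathcal K^{-1}\big(\operatorname{diag}(a_ga_g')\big)M,\qquad \hat\sigma^2=\hat u'S\hat u=u'Su,\qquad t=\frac{\lambda'\hat\beta-c_0}{\hat\sigma}.
$$
Since $S_{gg}=a_ga_g'$, the estimator $\hat\sigma^2$ is unbiased. It is the clustered form of the Hartley–Rao–Kiefer estimator. We do not reject when $\hat\sigma^2\le0$.

**Assumption 1.** For a constant $A\ge1$:

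(i) $N_g\le A$ and $\|a_g\|\le AG^{-2/5}$ for all $g$.

(ii) $\max_g\|W_g\|_{op}\le A\max_g\|\mathcal K(W)_g\|_{op}$ for every block-diagonal $W$.

**Assumption 2.** The $u_g$ are independent with mean zero. For positive constants $b,b_1,b_2,\dots$:

(i) $E\|u_g\|^p\le b_p$ for all $g$ and all positive integers $p$.

(ii) The law of each $u_g$ is at least $b$ times Lebesgue measure on some ball of radius $b$ in $\mathbb R^{N_g}$.

Assumption 1(ii) is the analogue, for the full residual maker, of the condition under which D'Adamo (2019, Theorem 3) proves first-order validity. Assumption 2(ii) takes the place of Cramér's condition. The cross-leverage is
$$
\chi=\max_{g\ne h}\|M_{gh}\|_{op}.
$$

We identify an array $F\in(\mathbb R^N)^{\otimes D}$ with the polynomial $F(u)=\sum F_{i_1\dots i_D}u_{i_1}\cdots u_{i_D}$ of degree $D$, and call the $D$ index positions *slots*. A slot is *isolated* in a tuple $(i_1,\dots,i_D)$ if no other index of the tuple lies in the same cluster. Let $P$ set to zero every entry that has an isolated slot. Such entries contribute nothing to the mean, so $EF(u)=E(PF)(u)$.

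**Lemma 1.** *Suppose Assumption 1 holds, $D\ge2$, and $\chi\le A^{-(D+1)/2}/(4D^D)$. Then $\|M^{\otimes D}F\|^2\ge\frac12A^{-D/2}\|F\|^2$ whenever $F=PF$. Hence, with the inverse taken on the range of $P$,*
$$
\Theta F=M^{\otimes D}(PM^{\otimes D}P)^{-1}PF
$$
*is defined for every $F$, and satisfies $P\Theta F=PF$ and $\|\Theta F\|\le2A^{D/2}\|F\|$. In particular, $(\Theta F)(\hat u)=(\Theta F)(u)$ is unbiased for $EF(u)$.*

*Proof.* See Appendix A.1. ∎

### 2.2 Main Results

**Theorem 1.** *For every integer $m\ge1$ and every $A$, there is $\chi_m>0$ with the following property. For each design that satisfies Assumption 1 and $\chi\le\chi_m$, there is a polynomial $R$ such that*
$$
\widehat{cv}=z+R(\hat u/\hat\sigma)
$$
*satisfies, under $H_0$ and Assumption 2,*
$$
\big|\Pr(|t|>\widehat{cv})-\alpha\big|\le CG^{-m}.
$$
*The polynomial is computed from $(X,\lambda,\alpha,m)$ and the clustering by a finite recursion, and its degree is bounded in terms of $m$. The constant $C$ depends only on $m$, $\alpha$ and the constants in the assumptions. Moreover, $\widehat{cv}\to z$ and $\hat\sigma/\sigma\to1$ in probability, uniformly over these designs and error laws.*

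*Proof.* See Appendix A.2. ∎

The critical value does not depend on $c_0$. Thus $\lambda'\hat\beta\pm\widehat{cv}\,\hat\sigma$ is a confidence interval with coverage error $O(G^{-m})$, and its length is asymptotically that of the interval with known $\sigma$.

The proof does not estimate the Edgeworth coefficients. It writes the size error as the mean of a small polynomial in $u/\hat\sigma$, replaces that polynomial by one in $\hat u/\hat\sigma$ with almost the same mean, and adds a multiple of it to the critical value. Products of moments of a single cluster never arise.

The first correction can be written down. Let
$$
\mu_3=\sigma^{-3}E\sum_g\omega_g^3,\qquad \mu_4=\sigma^{-4}E\sum_g\omega_g^4,
$$
$$
\nu_1=2\sigma^{-4}E\sum_{g\ne h}(u_g'S_{gh}u_h)^2,\qquad \nu_2=2\sigma^{-4}E\sum_{g\ne h}\omega_g\omega_h\,u_g'S_{gh}u_h,
$$
and
$$
q(x)=\frac{\mu_3^2}{18}x(x^4+2x^2-3)-\frac{\mu_4}{12}x(x^2-3)+\frac{\nu_1}{8}x(x^2+1)-\frac{\nu_2}{4}x(x^2-1).
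$$
Define $\hat q$ by replacing $\sigma$ with $\hat\sigma$ and each of the four expectations with its estimator from Lemma 1.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold,*
$$
\max_g\|a_g\|=O(G^{-1/2}\log G),\qquad \sum_g\|a_g\|^4=O(G^{-1}),\tag{1}
$$
*and $\chi=O(G^{-\eta})$ for some $\eta>0$. Then $\Pr(|t|>z+\hat q(z))=\alpha+o(G^{-1})$ under $H_0$.*

*Proof.* See Appendix A.3. ∎

The coefficient $\nu_1$ measures the noise that the fitted regressors add to $\hat\sigma^2$, and $\nu_2$ measures the covariance of that noise with $\omega^2$. For the mean of i.i.d. normal observations, $\mu_3=0$, $\mu_4=3/G$, $\nu_2=-2/G$ and $\nu_1=O(G^{-2})$. To order $G^{-1}$, $q(z)$ is then Student's correction $(z^3+z)/(4G)$.

**Remark 1.** Cluster fixed effects should be removed first, by replacing each cluster's data with $N_g-1$ orthonormal contrasts. The assumptions then refer to the transformed regression.

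**Remark 2.** We have not tried to economize on the degree in Theorem 1. It is large and $\chi_m$ is small, so the theorem describes attainable rates and is not a practical algorithm. Theorem 2 needs only degrees three and four. We make no claim about performance at a particular $G$.

### 2.3 Sufficient Conditions on the Design

Since $\sum_h\|M_{gh}\|_{op}^2\le\operatorname{tr}M_{gg}\le A$, a typical off-diagonal block is of order $G^{-1/2}$, whatever $k$ is. Small cross-leverage only excludes exceptional pairs of clusters.

**Theorem 3.** *(i) If $\max_g\|I-M_{gg}\|_{op}\le\bar h<1/2$, then Assumption 1(ii) holds with $A=\{(1-\bar h)(1-2\bar h)\}^{-1}$, and $\chi\le\bar h$.*

*(ii) Let the rows of $X$ be i.i.d. centered Gaussian with a nonsingular covariance matrix, let $\lambda$ be non-random, and let $k/N\to\kappa$. Suppose either that cluster sizes are bounded and $0<\kappa<1/2$, or that all clusters have size one and $0<\kappa<1$. Then, with fixed constants and with probability tending to one, Assumption 1 and (1) hold and $\chi=O((\log G/G)^{1/2})$.*

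*Proof.* See Appendix A.4. ∎

Given Assumptions 1(i) and 2, part (i) shows that vanishing maximal leverage suffices for refinement of every order. Part (ii) shows that it is far from necessary.

## 3 Designs That Limit Refinement

In this section all clusters have size one. Let $\mathcal U$ be the set of laws under which the $u_g$ are independent, have mean zero, and have densities that are at most $2\phi$ everywhere and at least $1/10$ on $[-1,1]$. These laws satisfy Assumption 2 with common constants.

A test is a function $\mathsf T_G(Y)\in[0,1]$. Call a sequence of tests *regular* if, when $u\sim N(0,I)$,
$$
\sup_{\beta:\lambda'\beta=c_0}E\big|\mathsf T_G-1\{|\lambda'\hat\beta-c_0|>z\}\big|\to0 .
$$
This includes any analytical or bootstrap test based on the OLS estimator, provided that its standard error is consistent and its critical value converges to $z$, uniformly over the null values of $\beta$. The *size error* of a test is the supremum of $|E\mathsf T_G-\alpha|$ over $\mathcal U$ and these values of $\beta$.

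Our explicit design is built from a block of 27 observations. Take nine nodes $x_i,x_j',x_l''$, with $i,j,l\in\{-1,0,1\}$, and attach one observation to each directed edge $x_i\to x_j'$, $x_j'\to x_l''$ and $x_l''\to x_i$. The model says that the means form a flow, with inflow equal to outflow at every node. This leaves 19 coefficients. The parameter of interest weights the three types of edge by $ij+1$, $jl+1$ and $li+1$. The *flow design* consists of $\lfloor G/27\rfloor$ such blocks with separate coefficients, and $\lambda'\beta$ is proportional to the sum of the block parameters. Leftover observations have all regressors equal to zero.

**Theorem 4.** *(i) There is an absolute constant $A$ with the following property. For every $\chi_0>0$ and every $\alpha$, there are $m_0<\infty$, $c>0$ and designs that satisfy Assumption 1 and $\chi\le\chi_0$ for all large $G$, in which every regular sequence of tests has size error at least $cG^{-m_0}$ for all large $G$.*

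*(ii) The flow design satisfies Assumption 1 and (1). The test that rejects when $|t|>z$ has size error $O(G^{-1})$. If $z\ne\sqrt3$, there is $c>0$ such that every regular sequence of tests has size error at least $c/G$ for all large $G$.*

*Proof.* See Appendix A.5. ∎

Fix a sufficiently large $A$ and a sequence $\bar\chi_G$, and consider all designs that satisfy Assumption 1 and $\chi\le\bar\chi_G$. By Theorems 1 and 4, regular tests of every order exist uniformly over these designs if and only if $\bar\chi_G\to0$. This is a statement about the class, and particular designs with large cross-leverage may still allow refinement.

## 4 Conclusion

A large number of regressors does not by itself limit the order of accuracy of robust $t$-tests. Under Assumptions 1 and 2, every polynomial rate is attainable when cross-leverage vanishes, even if leverage does not. When cross-leverage does not vanish, the residuals can identify every error variance and still hide the higher moments that a refinement requires. Growing cluster sizes and purely discrete errors are outside our results.

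## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\mathcal D_j$ be the space of arrays of degree $j$ supported on tuples that lie in a single cluster. On $\mathcal D_2$, the map $\mathcal K$ is self-adjoint and $\langle W,\mathcal KW\rangle=\|MWM\|^2$. Applying Assumption 1(ii) to its eigenvectors gives
$$
\|MWM\|^2\ge A^{-1}\|W\|^2,\qquad W\in\mathcal D_2.\tag{2}
$$
Taking $W=xx'$ shows that $\|Mx\|^2\ge A^{-1/2}\|x\|^2$ when $x$ is supported on one cluster.

For $F\in\mathcal D_j$ with $j\ge2$, apply $M$ first to the last $j-2$ slots. The pieces belonging to different clusters remain orthogonal, and the result is block diagonal in the first two slots. Then (2) gives $\|M^{\otimes j}F\|^2\ge A^{-j/2}\|F\|^2$.

Now let $F=PF$. Each tuple induces a partition $\pi$ of the slots according to their clusters. Write $F=\sum_\pi F_\pi$ accordingly, where no $\pi$ has a singleton. The array $F_\pi$ lies in a tensor product of spaces $\mathcal D_j$, one for each part of $\pi$, so
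$$
\|M^{\otimes D}F_\pi\|^2\ge A^{-D/2}\|F_\pi\|^2 .
$$

We claim that, for distinct partitions without singletons and any arrays supported on them,
$$
|\langle F_\pi,M^{\otimes D}F_{\pi'}\rangle|\le\sqrt{2A}\,\chi\,\|F_\pi\|\,\|F_{\pi'}\|.\tag{3}
$$
By symmetry, assume that slots 1 and 2 are together in $\pi$ and apart in $\pi'$. Let $E_{12}$ project onto tuples whose first two indices share a cluster, and let $M_{12}$ apply $M$ to those two slots. The left side of (3) is at most $\|F_\pi\|\,\|E_{12}M_{12}F_{\pi'}\|$.

Split $F_{\pi'}=\sum_{h\ne h'}F^{hh'}$ by the clusters of slots 1 and 2. Each of these slots has a partner among the remaining slots, which records its cluster. The arrays $E_{12}M_{12}F^{hh'}$ are therefore orthogonal. Furthermore,
$$
\|E_{12}M_{12}F^{hh'}\|^2\le\sum_g\|M_{gh}\|_{op}^2\|M_{gh'}\|_{op}^2\,\|F^{hh'}\|^2\le(A+1)\chi^2\|F^{hh'}\|^2,
$$
as one sees by separating $g=h$ from $g\ne h$. This proves (3).

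There are at most $D^D$ partitions, so $\|M^{\otimes D}F\|^2\ge(A^{-D/2}-D^D\sqrt{2A}\,\chi)\|F\|^2$. The statements about $\Theta$ follow from its definition and $M^2=M$. ∎

### A.2 Proof of Theorem 1

We work under $H_0$ and Assumptions 1 and 2. Cross-leverage enters only through Lemma A.4. Constants in $\lesssim$ may depend on $m$, $\alpha$, the constants in the assumptions, and the degrees and exponents involved. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(G^{-j})$ for every $j$.

Put $\varepsilon=G^{-1/20}$. For $F$ of degree $D$, define
$$
|F|=G^{D/4}\|F\|.
$$
A general polynomial $R$ is a finite list of arrays of different degrees, and $|R|$ is the sum of their norms. Multiplication of polynomials corresponds to $\otimes$, and $|R\otimes R'|\le|R||R'|$. Every linear map constructed below is defined one degree at a time and is determined by the design and $m$. The degree of its output is bounded in terms of $m$ and the degree of its input.

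**Lemma A.1.** *Let $\xi^1,\dots,\xi^D$ be random vectors in $\mathbb R^N$ with mean zero and uniformly bounded coordinate moments of every order. Suppose that the tuples $(\xi_g^1,\dots,\xi_g^D)$ are independent across $g$. Then the multilinear form given by $F$ satisfies $\|F(\xi^1,\dots,\xi^D)\|_p\lesssim|F|$.*

*Proof.* For even $p$, the $p$th moment is the inner product of $F^{\otimes p}$ with an array of moments of degree $pD$. That array has bounded entries and vanishes at tuples with an isolated slot. It has $O(G^{pD/2})$ nonzero entries, so its norm is $O(G^{pD/4})$. Apply the Cauchy–Schwarz inequality. ∎

We also use the following standard bound.

(B) A multilinear form in independent centered vectors of bounded dimension and bounded moments, summed over distinct clusters, has $L^p$ norm at most a constant times the Euclidean norm of its coefficients.

It follows by iterating the inequality $\|\sum d_g\|_p^2\le C_p\sum\|d_g\|_p^2$ for martingale differences, $p\ge2$.

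Let $\bar a=\max_g\|a_g\|$ and $s=\hat\sigma^2$. Assumption 1(ii) and (2) give
$$
\|S\|_{op}\lesssim\bar a^2,\qquad \|S\|\lesssim\Big(\sum_g\|a_g\|^4\Big)^{1/2}\le\bar a.\tag{4}
$$
By (B), $\|\omega\|_p\lesssim1$ and $\|s-\sigma^2\|_p\lesssim G^{-2/5}$. Assumption 2 keeps $\sigma^2$ in a compact subset of $(0,\infty)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$ that equals one on a neighborhood of that set.

Regard $a_g$ and $S_{gh}$ as arrays on $\mathbb R^N$ padded with zeros. Let $S_g$ be the part of $S$ that lies in block row $g$ or block column $g$. By (4),
$$
|a|=\varepsilon^{-5},\qquad|a_g|\lesssim\varepsilon^3,\qquad|S|\lesssim\varepsilon^{-2},\qquad|S_g|\lesssim\varepsilon^6.\tag{5}
$$

Put $\bar u=u/\hat\sigma$, so that $a(\bar u)=t$ and $S(\bar u)=1$. Define
$$
[\psi,R]=E\{\zeta(s)\,\psi(t)\,R(\bar u)\}.
$$
Here $\psi$ is smooth and, for some fixed $l$, all the seminorms
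$$
\|\psi\|_{r,l}=\max_{j\le r}\sup_x(1+|x|)^{-l}|\psi^{(j)}(x)|
$$
are finite. We write $\approx$ for equality up to $O(\|\psi\|_{r,l}G^{-m-1})$, where $r$ depends only on $m$ and the degrees.

Let $Z$ be standard normal and set $\mathcal J\psi(x)=\int_0^1E\psi'(vx+\sqrt{1-v^2}Z)\,dv$. Differentiating $E\psi(vx+\sqrt{1-v^2}Z)$ in $v$ gives Stein's equation
$$
x\mathcal J\psi(x)-(\mathcal J\psi)'(x)=\psi(x)-E\psi(Z).\tag{6}
$$
Call an operator *elementary* if it belongs to the algebra generated by the identity, $\partial$, $x\partial$ and $\mathcal J$. An elementary $L$ satisfies $\|L\psi\|_{r,l'}\lesssim\|\psi\|_{r',l}$ for suitable $r',l'$. There is also a polynomial $p_L$ such that
$$
EL\psi(Z)=E\psi(Z)p_L(Z).\tag{7}
$$
Indeed, the Gaussian adjoint of each generator maps polynomials to polynomials. For $\mathcal J$, (6) gives $(j+1)E[\mathcal J\psi(Z)He_j(Z)]=E[\psi(Z)He_{j+1}(Z)]$, where $He_j$ is the $j$th Hermite polynomial.

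A slot of $F$ is *free* if it is isolated in every tuple at which $F$ is nonzero. Let $F_g$ be the part of $F$ whose first index lies in cluster $g$.

**Lemma A.2.** *Let $F$ have degree $D$, a free first slot, and $|F|\lesssim\varepsilon^{-5}$. With $n=20(m+3)$,*
$$
[\psi,F]\approx\sum_{1\le i+j\le n}\frac{(-1)^{i+j+1}}{i!\,j!}[L_{ij}\psi,F^{ij}],\qquad F^{ij}=\sum_gF_g\otimes a_g^{\otimes i}\otimes S_g^{\otimes j}.
$$
*The $L_{ij}$ are elementary and map constants to constants, $L_{10}=\partial$, and $|F^{ij}|\lesssim\varepsilon^{3i+6j}|F|$.*

*Proof.* Let $f(\omega,s)=\zeta(s)s^{-D/2}\psi(\omega/\sqrt s)$. Neither $\omega-\omega_g$ nor $s-S_g(u)$ depends on $u_g$, and $F_g(u)$ is linear in $u_g$. Hence
$$
\sum_gE\{F_g(u)\,f(\omega-\omega_g,\,s-S_g(u))\}=0 .
$$
Expand $f$ around $(\omega,s)$ to order $n$. The derivatives of order $n+1$ are bounded by $\|\psi\|_{n+1,l}$ times a polynomial in the absolute value of the first argument. By Lemma A.1, (5) and Hölder's inequality, the total remainder is $\lesssim\|\psi\|_{n+1,l}\,G\,|F|\,\varepsilon^{3n}\approx0$.

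Terms in which $\zeta$ is differentiated vanish w.o.p. and have polynomially bounded moments, so they are also negligible. The other terms have the stated form, with $L_{ij}$ defined by
$$
\partial_\omega^i\partial_s^j\{s^{-D/2}\psi(\omega/\sqrt s)\}=s^{-(D+i+2j)/2}(L_{ij}\psi)(\omega/\sqrt s).
$$
The summands of $F^{ij}$ have disjoint supports, so (5) gives the norm bound. ∎

**Lemma A.3.** *There are linear maps $\mathcal T_0,\mathcal T_1,\dots$, boundedly many of them nonzero in each degree, such that $|\mathcal T_jR|\lesssim\varepsilon|R|$ and, for $|R|\lesssim1$,*
$$
[\psi,R]\approx E\psi(Z)\,[1,R]+\sum_jE\{\psi(Z)He_j(Z)\}\,[1,\mathcal T_jR].
$$

*Proof.* Take $F$ of degree $D$ with $|F|\lesssim1$, and put $\psi_1=\mathcal J\psi$. By (6),
$$
[\psi,F]-E\psi(Z)\,[1,F]=[\psi_1,a\otimes F]-[\psi_1',S\otimes F].\tag{8}
$$
Let $F^{-g}$ be $F$ with every entry that has an index in cluster $g$ set to zero. Then $\sum_g\|F-F^{-g}\|^2\le D\|F\|^2$. Decompose
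$$
a\otimes F=\sum_ga_g\otimes F^{-g}+\sum_ga_g\otimes(F-F^{-g}).
$$
The second sum has $|\cdot|\lesssim\varepsilon^3|F|$. The first has a free first slot and $|\cdot|\le\varepsilon^{-5}|F|$. Apply Lemma A.2 to it. The term $(i,j)=(1,0)$ equals $[\psi_1',\sum_ga_g\otimes a_g\otimes F^{-g}]$, and all other arrays have $|\cdot|\lesssim\varepsilon^{6-5}|F|$.

Because $S_{gg}=a_ga_g'$,
$$
S\otimes F-\sum_ga_g\otimes a_g\otimes F^{-g}=\sum_{g,h}S_{gh}\otimes(F-F^{-g})+\sum_{g\ne h}S_{gh}\otimes F^{-g}.
$$
The first sum on the right has $|\cdot|\lesssim\varepsilon^6|F|$. The second has a free first slot and $|\cdot|\lesssim\varepsilon^{-2}|F|$. Lemma A.2 replaces it by arrays with $|\cdot|\lesssim\varepsilon^{3-2}|F|$.

Thus (8) is $\approx$ a bounded number of terms $[L\psi,F']$, where $L$ is elementary, $F'$ is linear in $F$, and $|F'|\lesssim\varepsilon|F|$. Apply the same step to each of these terms, for $20(m+1)$ rounds in all. The terms left at the end are $\approx0$ by Lemma A.1. Those extracted after the first round have the form $EL\psi(Z)\,[1,F']$. Use (7) and expand each $p_L$ in Hermite polynomials. ∎

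**Lemma A.4.** *Fix a bound on the degree of $R$, and let $\chi$ be below a constant depending on that bound, $m$ and $A$. There is a linear map $\Lambda$ such that $|\Lambda R|\lesssim|R|$, $(\Lambda R)(\bar u)=(\Lambda R)(\hat u/\hat\sigma)$, and*
$$
[1,R]=[1,\Lambda R]+O(G^{-m-1})\quad\text{for }|R|\lesssim1 .
$$

*Proof.* Let $\Theta$ be the identity in degree zero and zero in degree one. By Lemma 1, every nonzero entry of $R-\Theta R$ has an isolated slot. Assign each entry to its first isolated slot. This splits $R-\Theta R$ into a bounded number of arrays with a free slot, each with $|\cdot|\lesssim|R|$.

Reorder the slots and apply Lemma A.2 with $\psi=1$. We obtain $[1,R]\approx[1,\Theta R]+[1,\mathcal NR]$ for a linear map $\mathcal N$ with $|\mathcal NR|\lesssim\varepsilon^3|R|$. Take $\Lambda=\Theta\sum_{j<20(m+1)}\mathcal N^j$. Lemma 1 is used in only finitely many degrees. ∎

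**Lemma A.5.** *Let $|R|\lesssim\varepsilon$, and let $t_R$ be either $t-R(\bar u)$ or $-t-R(\bar u)$. On an extended probability space there is $\Xi\in[0,1]$, equal to one w.o.p., such that the measure $E\{\Xi;\,t_R\in dy\}$ has a density whose derivatives of each order are bounded uniformly in $G$.*

*Proof.* By Assumption 2(ii), we may write $u_g=\iota_gV_g+(1-\iota_g)V_g^*$ with all variables independent. Here $\iota_g$ is Bernoulli with a fixed probability $\pi_0>0$. The density $\rho_g$ of $V_g$ is proportional to $\exp\{-1/(b^2-\|x-x_g\|^2)\}$ on a ball with center $x_g$ and radius $b$. Every derivative of $\log\rho_g$, evaluated at $V_g$, has bounded moments of all orders.

Let $\nabla$ differentiate with respect to $(V_g)$ in the direction $d=(\iota_ga_g)$. Integration by parts gives
$$
E\nabla f=Ef\ell,\qquad \ell=-\sum_g\nabla\log\rho_g(V_g).
$$
The summands of $\ell$ are independent and centered, so $\|\ell\|_p\lesssim1$. For $j\ge1$, $\|\nabla^j\ell\|_p\lesssim\sum_g\|a_g\|^{j+1}\le1$.

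We next bound the derivatives of $t_R$. The variable $\nabla\omega=\sum_g\iota_g\|a_g\|^2$ is within $O(\bar a)$ of $\pi_0$ in every $L^p$, and $\nabla^2\omega=0$. By (4), $\nabla s=2d'Su$ and $\nabla^2s=2d'Sd$ are $O(G^{-3/10})$ in every $L^p$, and $\nabla^3s=0$.

For any array $F$ we have $\|\nabla^jF(u)\|_p\lesssim|F|$. To see this, write $d=\pi_0a+(d-\pi_0a)$. Contracting a slot with the unit vector $a$ does not increase $|F|$, and Lemma A.1 applies to slots filled with $u$ or $d-\pi_0a$.

On the event that $s$ is in the support of $\zeta$, it follows that every $\nabla^jt_R$ is bounded in every $L^p$. On the same event, $\nabla t_R=\pm\pi_0s^{-1/2}+O(\varepsilon)$ in every $L^p$. Hence the absolute value of $\nabla t_R$ exceeds a fixed $c>0$ w.o.p. Put $\Xi=\zeta(s)\zeta_1(\nabla t_R)$, where $\zeta_1:\mathbb R\to[0,1]$ is smooth, vanishes near zero, and equals one outside $(-c,c)$. Starting from $f=\Xi$, apply repeatedly the identity
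$$
E\{fe^{\mathrm i\tau t_R}\}=\frac1{\mathrm i\tau}E\Big[\Big\{\frac{f\ell}{\nabla t_R}-\nabla\Big(\frac f{\nabla t_R}\Big)\Big\}e^{\mathrm i\tau t_R}\Big].
$$
This gives $|E\,\Xi e^{\mathrm i\tau t_R}|\lesssim|\tau|^{-j}$ for every $j$. Fourier inversion completes the proof. ∎

Let $I_j(x)=\int_{|y|>x}He_j(y)\phi(y)\,dy$ and $n_1=20(m+1)$. Define
$$
\Psi_x(R)=\sum_{i=2}^{n_1}\frac{I_0^{(i)}(x)}{i!}R^{\otimes i}+\sum_{i=0}^{n_1}\sum_j\frac{I_j^{(i)}(x)}{i!}\,\mathcal T_j(R^{\otimes i}).
$$
For $|R|,|R'|\lesssim\varepsilon$, submultiplicativity and Lemma A.3 give
$$
|\Psi_x(R)|\lesssim\varepsilon,\qquad|\Psi_x(R)-\Psi_x(R')|\lesssim\varepsilon|R-R'|.\tag{9}
$$

**Lemma A.6.** *If $|R|\lesssim\varepsilon$, then, uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$
\Pr(|t|>x+R(\bar u))=I_0(x)-2\phi(x)[1,R]+[1,\Psi_x(R)]+O(G^{-m}).
$$

*Proof.* Let $K$ be smooth, equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$, with $\int y^jK'(y)\,dy=0$ for $1\le j<n_2$. For $0<\delta\le1$, put
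$$
\psi_x(y)=K((y-x)/\delta)+K((-y-x)/\delta).
$$
Since $x+R(\bar u)>0$ w.o.p., the two tails may be added. Lemma A.5 and the vanishing moments of $K'$ give
$$
\Pr(|t|>x+R(\bar u))=E\{\zeta(s)\psi_{x+R(\bar u)}(t)\}+O(\delta^{n_2}+G^{-m}).
$$
By Taylor's theorem in $x$ and Lemma A.1, the expectation equals
$$
\sum_{i=0}^{n_1}\frac1{i!}[\partial_x^i\psi_x,R^{\otimes i}]+O((\varepsilon/\delta)^{n_1+1}).
$$
Apply Lemma A.3 to each term. The vanishing moments also give $E\{\partial_x^i\psi_x(Z)He_j(Z)\}=I_j^{(i)}(x)+O(\delta^{n_2})$. Since $I_0'=-2\phi$ and $[1,1]=1+O(G^{-m})$, we obtain the stated formula with an additional error $O(\delta^{n_2}+\delta^{-r}G^{-m-1})$. The integer $r$ depends on $m$ and the degree of $R$, but not on $n_2$. Choose $\delta=G^{-1/r}$ and $n_2=mr$. ∎

*Proof of Theorem 1.* Set
$$
R_0=0,\qquad R_{i+1}=\frac{\Lambda\Psi_z(R_i)}{2\phi(z)},\qquad i=0,\dots,20m.
$$
All degrees are bounded in terms of $m$, so Lemma A.4 applies at every step once $\chi\le\chi_m$. By (9) and induction, $|R_i|\lesssim\varepsilon$ and $|R_{i+1}-R_i|\lesssim\varepsilon^{i+1}$. Lemmas A.6, A.4 and A.1 give
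$$
\Pr(|t|>z+R_i(\bar u))-\alpha=2\phi(z)[1,R_{i+1}-R_i]+O(G^{-m})=O(\varepsilon^{i+1}+G^{-m}).
$$
Take $R=R_{20m}$. It is in the range of $\Lambda$, so $R(\bar u)=R(\hat u/\hat\sigma)$. The convergence statements follow from $|R|\lesssim\varepsilon$ and $\|s-\sigma^2\|_p\lesssim G^{-2/5}$. ∎

### A.3 Proof of Theorem 2

By scale invariance we take $\sigma=1$. The first lemma needs no condition on $\chi$.

**Lemma A.7.** *Under $H_0$, Assumptions 1 and 2, and (1), uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$
\Pr(|t|>x)=2(1-\Phi(x))+2q(x)\phi(x)+o(G^{-1}).
$$

*Proof.* Take $m=2$ and $p_G=1+\sum_j[1,\mathcal T_j1]He_j$, a polynomial of bounded degree. Lemmas A.6 and A.3 give
$$
\Pr(|t|>x)=\int_{|y|>x}p_G\phi+O(G^{-2}),\qquad E\{\zeta(s)t^{2j}\}=\int y^{2j}p_G\phi+O(G^{-2}).
$$
The even part of $p_G$ is a fixed linear function of finitely many of these even moments. It suffices to show that they agree, up to $o(G^{-1})$, with those of $\phi-(q\phi)'$.

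Write $s=1+\Delta+U$, where $\Delta=\sum_g(\omega_g^2-E\omega_g^2)$ and $U=\sum_{g\ne h}u_g'S_{gh}u_h$. By (B), (1) and (4), both are $O(G^{-1/2})$ in every $L^p$. Hence
$$
E\{\zeta(s)t^{2j}\}=E\omega^{2j}-jE\omega^{2j}(\Delta+U)+\tfrac12j(j+1)E\omega^{2j}(\Delta+U)^2+O(G^{-3/2}).\tag{10}
$$

Put $\theta=\sum_g(E\omega_g^2)^2$. The $l$th cumulant of $\omega$ is $O(\bar a^{l-2})$, and the third and fourth are $\mu_3$ and $\mu_4-3\theta$. The joint cumulant of $\Delta$ with $l$ copies of $\omega$ is $O(\bar a^l)$, and equals $\mu_3$ for $l=1$ and $\mu_4-\theta$ for $l=2$. The joint cumulant of $U$ with $l$ copies of $\omega$ is
$$
\sum_{i=1}^{l-1}\binom li\sum_{g\ne h}c_{g,i}'S_{gh}c_{h,l-i},
$$
where $c_{g,i}=O(\|a_g\|^i)$ is the joint cumulant of $u_g$ with $i$ copies of $\omega_g$. It is zero for $l=1$, equals $\nu_2$ for $l=2$, and is $O(\bar a^l)$ by (4). Since $\bar a^3=o(G^{-1})$, we have, up to $o(G^{-1})$,
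$$
\frac{E\omega^{2j}}{(2j-1)!!}=1+\frac{j(j-1)}6(\mu_4-3\theta)+\frac{j(j-1)(j-2)}9\mu_3^2,
$$
$$
\frac{E\omega^{2j}(\Delta+U)}{(2j-1)!!}=j(\mu_4-\theta+\nu_2)+\frac{2j(j-1)}3\mu_3^2 .
$$

For the last term of (10), we show that $(\omega,\sqrt G(\Delta+U))$ is asymptotically Gaussian. Any fixed linear combination is a sum of martingale differences $\xi_g+u_g'(\Gamma u)_g$. Here $\xi_g$ is a centered function of $u_g$, and $\Gamma$ is the strictly lower block triangle of a multiple of $\sqrt GS$. Triangular truncation increases the operator norm by at most a factor $O(\log G)$ (Kwapień and Pełczyński, 1970). Thus $\|\Gamma\|\lesssim1$ and $\|\Gamma\|_{op}\to0$.

The sum of the conditional variances has variance $\lesssim\|\Gamma\|_{op}^2(1+\|\Gamma\|^2)\to0$. The sum of the fourth moments is $\lesssim\bar a^2+G\bar a^4+\|\Gamma\|_{op}^2\to0$. The martingale central limit theorem therefore applies along subsequences on which the covariance matrix converges. All moments converge, because they are all bounded. Since $\operatorname{Cov}(\omega,\Delta+U)=\mu_3$ and $\operatorname{Var}(\Delta+U)=\mu_4-\theta+\nu_1$,
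$$
\frac{E\omega^{2j}(\Delta+U)^2}{(2j-1)!!}=\mu_4-\theta+\nu_1+2j\mu_3^2+o(G^{-1}).
$$

On substitution in (10), $\theta$ cancels, as it does in Gafarov and Ura (2026). Up to $o(G^{-1})$, what remains is
$$
(2j-1)!!\Big\{1+\frac{j(4j^2+12j+2)}9\mu_3^2-\frac{j(j-1)}3\mu_4+\frac{j(j+1)}2\nu_1-j^2\nu_2\Big\}.
$$
This equals $EZ^{2j}+2jE\{Z^{2j-1}q(Z)\}$, the $2j$th moment of $\phi-(q\phi)'$. ∎

In the next lemma, $\tilde O$ hides powers of $\log G$.

**Lemma A.8.** *Under the assumptions of Theorem 2, let $F$ be the array of one of the four sums defining $\mu_3,\mu_4,\nu_1,\nu_2$, and let $D$ be its degree. Then*
$$
\|(\Theta F)(u)-EF(u)\|_p=\tilde O\big(G^{1-D/2}(G^{-1/2}+\chi)\big).
$$

*Proof.* Let $\|F\|_*$ be the largest operator norm among the matrices obtained by dividing the slots into two nonempty sets. For any array $F'$ of degree three or four,
$$
\|F'(u)-EF'(u)\|_p\lesssim\|F'\|+\sqrt G\,\|F'\|_* .\tag{11}
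$$
To see this, split $F'$ by cluster partitions and write each factor $u_g^{\otimes j}$ as its mean plus a centered term. Products of centered terms are $\lesssim\|F'\|$ in $L^p$ by (B).

A nonzero mean uses at least two slots, so every other nonconstant product contains exactly one mean. Its coefficients are entries of the contraction of $F'$ with $\sum_gEu_g^{\otimes j}$, an array of norm $O(\sqrt G)$. From these one subtracts the terms in which $g$ equals one of the remaining clusters, which have norm $\lesssim\|F'\|$. Another application of (B) gives (11).

Let $T=(PM^{\otimes D}P)^{-1}F$, so that $\|\Theta F\|_*\le\|T\|_*$. We show that $\|F\|=\tilde O(G^{(1-D)/2})$, and we find $T_0=PT_0$ with
$$
\|T_0\|_*=\tilde O(G^{-D/2}),\qquad\|PM^{\otimes D}T_0-F\|\lesssim\chi\|F\|.\tag{12}
$$

For $F=\sum_ga_g^{\otimes D}$, take $T_0=\sum_g(M_{gg}^{-1}a_g)^{\otimes D}$. The bounds on $\|F\|$ and $\|T_0\|_*$ follow from (1). The component of $M^{\otimes D}T_0$ in $\mathcal D_D$ differs from $F$ by $O(\chi\|F\|)$, by Schur's test and $\sum_{h\ne g}\|M_{gh}\|_{op}^D\le A\chi$. The other components are controlled by (3).

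For the two double sums, order the slots so that $F\in\mathcal D_2\otimes\mathcal D_2$. As a matrix on $\mathcal D_2$, $F$ has off-diagonal blocks $S_{gh}\otimes S_{gh}$ or $(a_g\otimes I)S_{gh}(a_h\otimes I)'$. Its operator norm is $O(\bar a^4)$, by Schur's test in the first case and directly from (4) in the second. Hence $\|F\|=O(\sqrt G\bar a^4)$.

Take $T_0=(\mathcal K^{-1}\otimes\mathcal K^{-1})F$. By (2), its operator norm on $\mathcal D_2$ is also $O(\bar a^4)$. Every other division of the slots separates one of the two pairs. It gives a block-diagonal matrix whose blocks are rearrangements of boundedly many rows or columns of $T_0$. Thus $\|T_0\|_*=O(\bar a^4)$. The component of $M^{\otimes4}T_0$ in $\mathcal D_2\otimes\mathcal D_2$ is exactly $F$, and (3) controls the other components. This proves (12).

By Lemma 1 and (12), $\|T-T_0\|\lesssim\chi\|F\|$. Hence $\|\Theta F\|_*=\tilde O(G^{-D/2}+\chi G^{(1-D)/2})$. Apply (11) to $\Theta F$. ∎

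*Proof of Theorem 2.* We have $\mu_3=\tilde O(G^{-1/2})$, and $\mu_4,\nu_1,\nu_2$ are $\tilde O(G^{-1})$. By Lemma A.8, the concentration of $s$ and Markov's inequality, there is $\eta'>0$ such that $|\hat q(z)-q(z)|\le G^{-1-\eta'}$ w.o.p. Up to a negligible error, the rejection probability therefore lies between the two values $\Pr(|t|>z+q(z)\pm G^{-1-\eta'})$. By Lemma A.7, both are $\alpha+o(G^{-1})$. ∎

### A.4 Proof of Theorem 3

(i) Let $g$ maximize $\|W_g\|_{op}$. Let $\Gamma=M_{gg}^{-1}M_{g,-g}$, where $-g$ denotes all other clusters. Since $M^2=M$, we have $\Gamma\Gamma'=M_{gg}^{-1}-I$, whose operator norm is at most $\bar h/(1-\bar h)$. The identity
$$
M_{gg}^{-1}\mathcal K(W)_gM_{gg}^{-1}=W_g+\Gamma W_{-g}\Gamma'
$$
gives $\|\mathcal K(W)_g\|_{op}\ge(1-\bar h)(1-2\bar h)\|W_g\|_{op}$. The bound $\chi\le\bar h$ holds because $I-M$ is positive semidefinite.

(ii) A uniform unit vector $x$ in dimension $N$ or $N-1$ satisfies $\max_i|x_i|\lesssim(\log N/N)^{1/2}$ and $\sum_ix_i^4\lesssim1/N$ with probability $1-o(1/N)$. This follows by writing it as a normalized Gaussian vector. By rotation invariance, $a$ is uniform on the sphere, and the off-diagonal part of each row of $M$ is spherically symmetric with length at most one. A union bound gives Assumption 1(i), (1), the bound on $\chi$, and
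$$
\max_i\sum_{j\ne i}M_{ij}^4\lesssim1/N.\tag{13}
$$
The Beta variables $1-M_{ii}$ converge to $\kappa$ in probability, uniformly in $i$. Part (i) therefore gives Assumption 1(ii) when $\kappa<1/2$.

Now let all clusters have size one. Then $\mathcal K$ is the matrix $M\circ M$, where $\circ$ is the entrywise product. In law, $M=\mathbf Z(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'$ for a standard Gaussian $N\times d$ matrix $\mathbf Z$, with $d=N-k$. Thus $M\succeq\mathbf Z\mathbf Z'/\|\mathbf Z\|_{op}^2$, and Schur's product theorem gives
$$
M\circ M\succeq(\mathbf Z\mathbf Z')\circ(\mathbf Z\mathbf Z')/\|\mathbf Z\|_{op}^4 .
$$
El Karoui (2010, Theorem 2.1), applied to the kernel $f(x)=x^2$, states that when $N\asymp d$,
$$
\big\|d^{-2}(\mathbf Z\mathbf Z')\circ(\mathbf Z\mathbf Z')-I-d^{-1}\mathbf 1\mathbf 1'\big\|_{op}\to0\quad\text{in probability.}
$$
Also $\|\mathbf Z\|_{op}^2\le5N$ with probability tending to one. Hence $M\circ M\succeq cI$ for some $c=c(\kappa)>0$, and in particular $M_{ii}^2\ge c$. If $y=(M\circ M)w$, then by (13),
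$$
c|w_i|\le|y_i|+\Big(\sum_{j\ne i}M_{ij}^4\Big)^{1/2}\|w\|\lesssim|y_i|+N^{-1/2}\|y\|\lesssim\max_j|y_j| .
$$
This is Assumption 1(ii). ∎

### A.5 Proof of Theorem 4

Consider a fixed block of $n$ observations with residual space $\mathcal V\subset\mathbb R^n$ of dimension $d$, and a unit vector $a_0\perp\mathcal V$. The *repeated design* has $B=\lfloor G/n\rfloor$ copies of the block, with separate coefficients, and $a=B^{-1/2}(a_0,\dots,a_0)$. Leftover observations have zero regressors and zero weights. We give them standard normal errors and average the test over them, so they may be ignored.

**Lemma A.9.** *Suppose that $Q$ is a homogeneous polynomial on $\mathbb R^n$ of even degree $D\ge4$, that no monomial of $Q$ contains a variable to exactly the first power, and that*
$$
Q(v+\tau a_0)=\tau^D\quad\text{for all }v\in\mathcal V,\ \tau\in\mathbb R.\tag{14}
$$
*If $He_{D-1}(z)\ne0$, there is $c>0$ such that every regular sequence of tests in the repeated design has size error at least $cG^{1-D/2}$ for all large $G$.*

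*Proof.* We construct a mixture of laws in $\mathcal U$ that has the same residual distribution as the Gaussian law but changes the distribution of $\omega$.

*The mixture.* Let $\gamma$ be the $N(0,1/2)$ density, and let $\phi_n$ and $\gamma_n$ denote $n$-fold product densities. We claim that, for small $\delta>0$,
$$
f=\phi_n+\delta\,Q(\partial)\gamma_n
$$
is a finite mixture of product densities whose factors are allowed in $\mathcal U$.

Consider a monomial of $Q$ with exponent vector $(r_i)$ and support $I$. For each coordinate outside $I$, independently choose the density $\gamma$ or $2\phi-\gamma$ with equal probability. If all these choices are $\gamma$, give each coordinate $i\in I$ the density $\phi+\epsilon_i\delta_0\gamma^{(r_i)}$. The signs $\epsilon_i$ are uniform subject to their product being the sign of the monomial's coefficient. Otherwise, give the coordinates in $I$ the density $\phi$.

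Because $r_i\ge2$ on $I$, each factor has mass one and mean zero. For small $\delta_0$, each factor satisfies the bounds defining $\mathcal U$. The resulting mixture is $\phi_n$ plus a nonzero multiple of $\prod_i\partial_i^{r_i}\gamma_n$, with the required sign. Mixing these laws over the monomials, and with $\phi_n$ itself, proves the claim.

Let $E_0$ and $E_1$ denote expectations when the blocks are i.i.d. with densities $\phi_n$ and $f$, respectively. Both laws are mixtures of members of $\mathcal U$.

*Removing $\beta$.* Let $\mathcal W=\mathcal V^B\oplus\mathbb Ra$, and let $\Pi$ project onto it. The null values of $X\beta$ form a set $y_0+\mathcal W^\perp$. Let $\xi$ be independent centered Gaussian noise on $\mathcal W^\perp$ with covariance $G^{2D}I$, and put $\bar{\mathsf T}(y)=E\mathsf T_G(y_0+\xi+y)$.

Given $u$, the total variation distance between $\xi+u$ and $\xi+\Pi u$ is at most $\|u\|G^{-D}$. Consequently, for $i=0,1$, the quantity $|E_i\bar{\mathsf T}(\Pi u)-\alpha|$ is at most the size error plus $O(G^{1/2-D})$. Regularity also gives
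$$
E_0\big|\bar{\mathsf T}(\Pi u)-1\{|\omega|>z\}\big|\to0.\tag{15}
$$
The vector $\Pi u$ is determined by $\omega$ and the block residuals $v_1,\dots,v_B$.

*Comparing the two laws.* Let $w$ be the inner product of a block's errors with $a_0$. Taking Fourier transforms and using (14), the density of $(v,w)$ under $f$ is
$$
\phi_d(v)\phi(w)+\delta\gamma_d(v)\gamma^{(D)}(w).
$$
Hence the residuals have the same law under $E_0$ and $E_1$. Put $\rho_i=\gamma_d(v_i)/\phi_d(v_i)$. These variables are i.i.d., have mean one, and are at most $2^{d/2}$. Multiplying conditional characteristic functions shows that, under $E_1$, the density of $\omega$ given the residuals is
$$
\sum_{j=0}^Be_j(\rho_1,\dots,\rho_B)\,(\delta B^{-D/2})^j\,\varphi_j^{(Dj)}.
$$
Here $e_j$ is the $j$th elementary symmetric polynomial and $\varphi_j$ is the $N(0,1-j/(2B))$ density. The term $j=0$ is the conditional density under $E_0$.

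Put $m_0=D/2-1$. The Cauchy–Schwarz inequality and $EHe_l(Z)^2=l!$ give $\int|\varphi_j^{(l)}|\le(2l)^{l/2}$. Also $e_j\le(3\cdot2^{d/2}B/j)^j$. The $j$th term therefore has $L^1$ norm at most $(C\delta)^j(j/B)^{m_0j}$, where $C$ depends only on $d$ and $D$. Choose $\delta\le1/(2C)$. The terms with $j\ge2$ then contribute at most $\sum_j2^{-j}(j/B)^{2m_0}=O(B^{-2m_0})$.

By the law of large numbers, the term $j=1$ equals $\delta B^{-m_0}He_D\phi$ up to an expected $L^1$ error $o(B^{-m_0})$. With (15), we obtain
$$
E_1\bar{\mathsf T}(\Pi u)-E_0\bar{\mathsf T}(\Pi u)=\delta B^{-m_0}\{2He_{D-1}(z)\phi(z)+o(1)\}.
$$
One of the two expectations differs from $\alpha$ by at least half the absolute value of this difference. ∎

*Proof of Theorem 4(i).* Take a Gaussian block with $n=3d$ observations and $2d$ regressors. By Theorem 3, for large $d$ it satisfies Assumption 1(ii) with an absolute constant, and $\chi\le\chi_0$, with positive probability. The space $\mathcal V_0=\mathcal V\oplus\mathbb Ra_0$ is uniformly distributed among subspaces of dimension $d+1$. Almost surely, any $d+1$ of the coordinates $y_1,\dots,y_n$ therefore form a coordinate system on it. Fix a block with all these properties. Its repeated design satisfies Assumption 1 and $\chi\le\chi_0$ for large $G$.

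In the ring of polynomials on $\mathcal V_0$, consider the ideal generated by the products $\prod_{i\in I}y_i^2$ over sets $I$ of size $d+1$. A common complex zero has at most $d$ nonzero coordinates. It thus has at least $2d\ge d+1$ zero coordinates and is the origin. By the Nullstellensatz, for every large $D$,
$$
\tau^D=\sum_IQ_I\prod_{i\in I}y_i^2\quad\text{on }\mathcal V_0,
$$
with real homogeneous $Q_I$. Express each $Q_I$ in the coordinates $(y_i)_{i\in I}$. The right side is then a polynomial on $\mathbb R^n$ of the kind required by Lemma A.9.

By the three-term recurrence, $He_{D-1}$ and $He_{D+1}$ have no common positive zero. We can therefore choose an even $D$ with $He_{D-1}(z)\ne0$, and Lemma A.9 applies. ∎

*Proof of Theorem 4(ii).* In one block, $\mathcal V$ consists of the edge differences of potentials on the nine nodes. The vector $a_0$ with entries $ij+1$, $jl+1$ and $li+1$ has inflow and outflow 3 at every node, so $a_0\perp\mathcal V$. Its normalization will only rescale $Q$.

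If $\mathcal K(W)=0$ for a diagonal $W$, then $MWM=0$. The $W$-weighted sum of squared edge differences then vanishes for all potentials. The coefficient of the product of the potentials at the two ends of an edge is $-2$ times that edge's weight, so $W=0$. Thus $\mathcal K$ is invertible on the block, and the flow design satisfies Assumption 1 and (1). Since $\bar a=O(G^{-1/2})$, the coefficients of $q$ are $O(G^{-1})$. Lemma A.7 holds along every sequence of laws in $\mathcal U$, which gives the upper bound.

For the triangle $(i,j,l)$, let $p_r$ be the sum of the $r$th powers of its three edge variables. Put $c_{ijl}=ij+jl+li+3\ge2$ and $(w_{-1},w_0,w_1)=(1,-2,1)$. Define
$$
Q=\sum_{i,j,l}\frac{w_iw_jw_l}{c_{ijl}}\,(p_2^2-2p_4).
$$
Only even powers of the variables occur. Newton's identities in three variables give $3(p_2^2-2p_4)=-p_1^4+6p_1^2p_2-8p_1p_3$. At the point $v+\tau a_0$ we have $p_1=c_{ijl}\tau$, so
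$$
3Q(v+\tau a_0)=\sum_{i,j,l}w_iw_jw_l\big(-c_{ijl}^3\tau^4+6c_{ijl}\tau^2p_2-8\tau p_3\big).
$$
Each edge variable depends on only two of the three indices, $c_{ijl}$ is affine in the third, and $w$ annihilates affine functions. The terms containing $p_2$ and $p_3$ therefore vanish. In $c_{ijl}^3$, only the monomial $6i^2j^2l^2$ survives the summation, and it contributes $48$. Hence $Q(v+\tau a_0)=-16\tau^4$.

After rescaling $Q$, Lemma A.9 applies with $D=4$, because $He_3(z)=z(z^2-3)\ne0$. ∎

## References

Abramovitch, L. and K. Singh (1985). Edgeworth corrected pivotal statistics and the bootstrap. *Annals of Statistics* 13.

Anatolyev, S. and M. Sølvsten (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236.

Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* 72.

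Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

Chen, Y. (2026). Covariance identification from regression residuals. arXiv:2610.41722.

D'Adamo, R. (2019). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

Djogbenou, A. A., J. G. MacKinnon and M. Ø. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. *Journal of Econometrics* 212.

Dobriban, E., W. J. Su, Y. Yang and Z. Zhang (2024). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics* 38.

El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research* 19.

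Gafarov, B. and T. Ura (2026). Refined cluster robust inference. arXiv:2603.24786.

Hall, P. (1983). Inverting an Edgeworth expansion. *Annals of Statistics* 11.

Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. *Biometrika* 75.

Hartley, H. O., J. N. K. Rao and G. Kiefer (1969). Variance estimation with one unit per stratum. *Journal of the American Statistical Association* 64.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics* 5.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *Journal of the American Statistical Association* 117.

Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kwapień, S. and A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.

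Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics* 21.

McCullagh, P. and D. Pregibon (1987). k-statistics and dispersion effects in regression. *Annals of Statistics* 15.

Orabona, F. (2027). Leave-one-out testing by betting. arXiv:2612.40567.

Pukelsheim, F. (1980). Multilinear estimation of skewness and kurtosis in linear models. *Metrika* 27.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium*, vol. 2.

Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *Annals of Statistics* 11.

Zhu, Y. and J. C. Duchi (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
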